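# Optimal estimation for regression discontinuity design without knowledge of the variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-sample minimax estimators for regression discontinuity designs take the error variance as an input. We show that this input can be dropped, and we find the exact cost. For any linear functional and any convex class of regression functions, we construct one estimator whose mean squared error is at most four times the known-variance minimax risk, simultaneously at every variance level. The errors need only have finite second moments, and the variance is never estimated. The constant four cannot be lowered, even for a Lipschitz class with independent bounded outcomes. Under Gaussian errors, the same estimator is within a sharp factor of two of the best accuracy at every confidence level of 95% or more. For centrosymmetric classes, we also find the order of the shortest confidence interval that is valid for all Gaussian variances. For binary outcomes, a variant is locally minimax up to a constant at every success probability.

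## 1. Introduction

Estimation in a regression discontinuity (RD) design balances the bias from distant observations against the variance from using few of them. The finite-sample theory of this balance is due to Donoho (1994), and Armstrong and Kolesár (2018) and Imbens and Wager (2019) develop it for RD designs. It takes two inputs: a convex class of regression functions and the variance of the errors. The first is an assumption that the researcher must make. The second is unknown, and replacing it by an estimate is justified by the large-sample arguments that the theory was meant to avoid.

Ishihara, Sawada, and Yata (2025) remove the second input for binary and bounded outcomes. The mean of such an outcome bounds its variance, which lets them compute a minimax linear shrinkage estimator from the Lipschitz constant alone. Their weights guard against the largest variance that the range permits. Hence, the method does not cover unbounded outcomes, and its weights do not respond when the outcome is much less noisy, as with a rare event. Their work raises a general question: is the function class alone enough for finite-sample optimal estimation, whatever the outcome?

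We show that it is, at the cost of a factor of two in root mean squared error. For every convex class and every linear target, we construct an estimator that depends only on the class, the target, and the design. At each noise level, its mean squared error (MSE) is at most four times the minimax risk among all estimators that know that level. The errors may be non-normal, heteroskedastic, and dependent, and there is no condition on the sample size. In particular, the result holds when the variance cannot be estimated.

The construction is simple. Each linear estimator has a known worst-case bias, and we attach to it the band "estimate $\pm$ worst-case bias." We intersect these bands, beginning with the most stable estimator, until they conflict. The bands make no allowance for noise and often miss the target. Nevertheless, the optimal weight vectors are projections onto nested convex sets, and this controls the total effect of the misses through second moments alone.

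The factor four is the best possible, even in the bounded-outcome Lipschitz model of Ishihara, Sawada, and Yata (2025). Moreover, in every class that admits an unbiased linear estimator, an estimator that adapts to the variance must pay four times the squared bias. The finiteness of this price contrasts with adaptation to an unknown smoothness class, whose price is unbounded (Lepski, 1990; Brown and Low, 1996).

We also study inference under Gaussian errors. Unlike estimators, confidence intervals cannot always adapt to the variance. For centrosymmetric classes, one number describes the obstruction: the largest noise level that the class can imitate. Finally, we return to binary outcomes. A variant of our estimator attains the local minimax risk, up to a constant, at every success probability. When that probability is zero at the cutoff, its MSE is $O(n^{-1})$ in an equally spaced design, whereas that of the minimax linear shrinkage estimator can be of order $n^{-2/3}$.

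Beyond RD designs, this study adds to the literature on minimax and adaptive estimation. Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019) extend the near-optimality of affine estimators to other observation models, with the estimator tuned to the given model. Intersecting ordered intervals goes back to Lepski (1990) and Goldenshluger and Nemirovski (1997). Catoni (2012) and Devroye et al. (2016) use it for a scalar mean, to adapt to the variance or to the confidence level. Jain, Orlitsky, and Ravindrakumar (2022) obtain a sharp factor of two when all intervals beyond an unknown index contain the target, and a factor of two is classical under deterministic noise (Micchelli and Rivlin, 1977). These arguments need intervals that cover the target surely or with high probability. Neykov (2022) estimates a whole mean vector in a bounded convex set without the noise level, up to an unspecified constant and under sub-Gaussian errors. Bauer and Reiß (2008) and Jahn (2022) study regularization of inverse problems without the noise level. To our knowledge, no finite universal constant was known for the problem considered here.

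## 2. A variance-free estimator and its properties

### 2.1. Setting

We condition on the design points $X_1,\dots,X_n$ and observe
$$
Y=\mu+\xi\in\mathbb R^n,\qquad \mu=(f(X_1),\dots,f(X_n))',\qquad E[\xi]=0 .
$$
The function $f$ belongs to a known convex class, and the target $\tau$ is a linear functional of $f$. We use only that the possible pairs $(\mu,\tau)$ form a known nonempty convex set $\Theta\subset\mathbb R^{n}\times\mathbb R$.

In a sharp RD design, $\tau$ is the jump of $f$ at the cutoff. The class may bound first or second derivatives, impose monotonicity, or restrict the range. Kink designs and averages over several cutoffs are also covered. Our running example is $\tau=f(0)$ with
$$
\mathcal F_{\rm Lip}(C)=\{f:\ |f(x)-f(x')|\le C\|x-x'\|,\ 0\le f\le 1\}.
$$

For $\sigma>0$, let $\mathcal P_\sigma$ consist of all pairs of a distribution of $Y$ and a target $\tau$ such that $(E[Y],\tau)\in\Theta$ and $\operatorname{Cov}(Y)\preceq\sigma^2I_n$. For uncorrelated errors, the last condition says that each variance is at most $\sigma^2$. The minimax risk of a researcher who knows $\sigma$ is
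$$
\mathcal R(\sigma)=\inf_T\ \sup_{\mathcal P_\sigma}E[(T(Y)-\tau)^2],
$$
where the infimum is over all measurable estimators.

### 2.2. Computing the known-variance benchmark

Let $\mathcal D=\Theta-\Theta$, and let $\|\cdot\|$ be the Euclidean norm. Define
$$
b(w)=\frac12\sup_{(m,t)\in\mathcal D}(t-w'm),\qquad
\omega(\delta)=\sup\{t:(m,t)\in\mathcal D,\ \|m\|\le\delta\}.
$$
The function $\omega$ is the modulus of continuity. The function $b$ is nonnegative, convex, and lower semicontinuous. When finite, $b(w)$ is the worst-case bias of $c(w)+w'Y$, where $c(w)$ is the midpoint of the range of $\tau-w'\mu$ over $\Theta$. We assume throughout that $b(w)<\infty$ for some $w$.

**Lemma 2.1.** *For all $\sigma,\delta>0$,*
$$
\mathcal R(\sigma)=\min_w\{b(w)^2+\sigma^2\|w\|^2\}=\sup_{(m,t)\in\mathcal D}\frac{\sigma^2t^2}{4\sigma^2+\|m\|^2},\tag{2.1}
$$
$$
\omega(\delta)=\min_w\{2b(w)+\delta\|w\|\}.\tag{2.2}
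$$

Appendix A contains the proofs. The second equality in (2.1) and the identity (2.2) are the duality relations of Donoho (1994), which we prove for completeness. The first equality holds because the least favorable outcome takes two values, so that every estimator is affine. By (2.2), $\omega$ is nondecreasing, concave, and continuous on $(0,\infty)$, and $\omega(a\delta)\le a\,\omega(\delta)$ for $a\ge1$.

### 2.3. The variance-free estimator

For a budget $v>0$, let
$$
b_v=\min\{b(w):\|w\|^2\le v\}\in[0,\infty],
$$
and let $w_v$ be the point of smallest norm in the closed convex set $\{w:b(w)\le b_v\}$. Then $\|w_v\|^2\le v$ and $b(w_v)=b_v$. These are the usual optimal weights, indexed by their budget instead of by $\sigma$.

**Lemma 2.2.** *If $0<s<v$, then $w_s'w_v\ge\|w_s\|^2$.*

Define the band $[L_v,U_v]$ by
$$
L_v=w_v'Y+\inf_{(\tilde\mu,\tilde\tau)\in\Theta}(\tilde\tau-w_v'\tilde\mu),\qquad
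U_v=w_v'Y+\sup_{(\tilde\mu,\tilde\tau)\in\Theta}(\tilde\tau-w_v'\tilde\mu).
$$
If $b_v<\infty$, the band is $T_v\pm b_v$, where $T_v=c(w_v)+w_v'Y$. Writing $Z_v=w_v'\xi$, we always have
$$
L_v\le\tau+Z_v\le U_v.\tag{2.3}
$$

For $u\in[0,1)$, consider the grid $\mathcal G_u=\{2^{j+u}:j\in\mathbb Z\}$. With $s$ and $v$ ranging over $\mathcal G_u$, set
$$
\underline\tau_u=\sup_v\min\Big\{L_v,\inf_{s<v}U_s\Big\},\qquad
\overline\tau_u=\inf_v\max\Big\{U_v,\sup_{s<v}L_s\Big\},\qquad
\hat\tau_u=\frac{\underline\tau_u+\overline\tau_u}{2}.
$$
In words, we intersect the bands in increasing order of $v$. When a band first misses the current intersection, $\hat\tau_u$ is the point of that intersection nearest to the band. If no band does, $\hat\tau_u$ is the midpoint of the full intersection. Our estimator is
$$
\hat\tau=\int_0^1\hat\tau_u\,du .\tag{2.4}
$$
Shifting a geometric grid at random is a standard device in online algorithms (e.g., Kao, Reif, and Tate, 1996). Here we average over the shift, so $\hat\tau$ is not randomized.

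**Lemma 2.3.** *The estimator $\hat\tau$ is finite and measurable. For every $u$ and $v\in\mathcal G_u$, with $s$ ranging over $\mathcal G_u$,*
$$
\min\Big\{L_v-\tau,\ \inf_{s<v}Z_s\Big\}\le\hat\tau_u-\tau\le\max\Big\{U_v-\tau,\ \sup_{s<v}Z_s\Big\}.
$$

Thus the error is controlled by any one band, together with the noise of the more stable estimators. The noisier estimators do not enter the bound. Since $v$ is arbitrary, the analysis can choose it according to the true variance. This leads to our main result.

**Theorem 2.1.** *For each $v>0$ there is a positive semidefinite matrix $Q_v$, depending only on $\Theta$ and $v$, with $\operatorname{tr}Q_v\le4v$ and the following property. For every $(\mu,\tau)\in\Theta$ and every error distribution with mean zero and covariance matrix $\Sigma$,*
$$
E[(\hat\tau-\tau)^2]\le\inf_{v>0}\big\{4b_v^2+\operatorname{tr}(Q_v\Sigma)\big\}.\tag{2.5}
$$
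*Consequently,*
$$
\sup_{\mathcal P_\sigma}E[(\hat\tau-\tau)^2]\le4\,\mathcal R(\sigma)\qquad\text{for every }\sigma>0.\tag{2.6}
$$

In the proof, the band at $v$ contributes $4b_v^2+2\sigma^2v$. By Lemma 2.2, each earlier noise term is partly a multiple of $Z_v$, which has already been counted. The remainders contribute less than $0.77\sigma^2v$ in total. Rounding $v$ up to the grid costs a factor of $1/\log2$ on average, and $2.77/\log 2<4$.

**Remark 2.1.** For uncorrelated heteroskedastic errors, $\operatorname{tr}(Q_v\Sigma)$ is at most $4v$ times a weighted average of the variances. One cannot, in general, compete with a researcher who knows each variance separately. To see this, let $\mu=(\tau,\tau)'$ with $\tau\in\mathbb R$. That researcher has zero risk if either variance is zero. Any value can be an atom of the other observation, so matching this risk requires both $T(y)=y_1$ and $T(y)=y_2$ for all $y$.

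**Remark 2.2.** Each $w_v$ is found by convex optimization. If only grid points in $[v_{\min},v_{\max}]$ are used, the proof gives (2.5) with the infimum over $[v_{\min},v_{\max}/2]$. If only one shift $u$ is used, it gives (2.6) with $5.54$ in place of $4$.

**Remark 2.3.** Theorem 2.1 can also protect a plug-in estimator. Let $\hat\sigma^2=n^{-1}\inf_{(\tilde\mu,\tilde\tau)\in\Theta}\|Y-\tilde\mu\|^2$, so that $E[\hat\sigma^2]\le\sigma^2$ on $\mathcal P_\sigma$. By (2.1), $\mathcal R$ is concave and nondecreasing in $\sigma^2$, and we extend it to zero by continuity. Hence $E[\mathcal R(\hat\sigma)]\le\mathcal R(\sigma)$. Any estimator, once projected onto $\hat\tau\pm M\mathcal R(\hat\sigma)^{1/2}$, therefore has root MSE at most $(2+M)\mathcal R(\sigma)^{1/2}$.

### 2.4. Sharpness of the factor four

**Theorem 2.2.**

*(i) Suppose that $b(w)=0$ for some $w$. If an estimator $T$ satisfies (2.6) with some finite constant in place of $4$, then for every $\sigma>0$,*
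$$
\sup_{\mathcal P_\sigma}E[(T-\tau)^2]\ge\min_w\{4b(w)^2+\sigma^2\|w\|^2\}.
$$

*(ii) For every $K<4$, there are a design and a constant $C$ with the following property. For $\tau=f(0)$ and $f\in\mathcal F_{\rm Lip}(C)$, no estimator has MSE at most $K\mathcal R(\sigma)$ for all $\sigma>0$, all $f$, and all independent $[0,1]$-valued outcomes with variances at most $\sigma^2$.*

An estimator that performs well at small variances must trust data that look noiseless. Skewed errors can produce such data at the far end of a band, which doubles the bias. Theorems 2.1 and 2.2 together give
$$
\sup_{n,\,\Theta}\ \inf_T\ \sup_{\sigma>0}\ \frac{\sup_{\mathcal P_\sigma}E[(T-\tau)^2]}{\mathcal R(\sigma)}=4,
$$
where the first supremum is over problems with $\mathcal R>0$.

## 3. Comparison with known-variance estimators under Gaussian errors

The lower bound above uses skewed errors. We now show that the same estimator pays the same factor under normality, when accuracy is measured by quantiles. In this section and the next, $\xi=\sigma\varepsilon$ with $\varepsilon\sim N(0,I_n)$. Let $\bar\Phi$ be the standard normal upper tail, and define $z_\alpha$ by $\bar\Phi(z_\alpha)=\alpha$.

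Let $\chi(\sigma,\alpha)$ be the infimum of all $c$ for which some estimator satisfies $P(|T-\tau|>c)\le\alpha$ throughout $\Theta$. That estimator may depend on both $\sigma$ and $\alpha$. Thus $\chi$ is the half-length of the best fixed-length confidence interval with known variance.

**Theorem 3.1.** *For all $(\mu,\tau)\in\Theta$ and $\sigma,z>0$,*
$$
P\big(|\hat\tau-\tau|>\omega(\sqrt2\,\sigma z)\big)\le4\bar\Phi(z).\tag{3.1}
$$
*Consequently, for all $\sigma>0$ and $0<\alpha\le0.05$,*
$$
P\big(|\hat\tau-\tau|>2\chi(\sigma,\alpha)\big)\le\alpha.\tag{3.2}
$$
*When $n=1$ and $\mu=\tau\in[-1,1]$, no single estimator satisfies (3.2) for all such $\sigma$ and $\alpha$ with a constant smaller than $2$.*

Lemma 2.2 says that the process $Z_v$ is at least as correlated as a Brownian motion with the same variances. Its supremum therefore obeys the reflection bound, regardless of $n$ and of the number of bands.

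## 4. Finite-sample inference with unknown variance

With only unknown finite variances, informative confidence intervals do not exist even for a mean (Bahadur and Savage, 1956). We therefore keep the Gaussian model. We call an interval *uniformly valid* if it covers $\tau$ with probability at least $1-\alpha$ for all $(\mu,\tau)\in\Theta$ and all $\sigma>0$.

Assume that $\Theta=-\Theta$. This holds for the usual smoothness classes, and for $\mathcal F_{\rm Lip}(C)$ after subtracting $1/2$. Let $\mathcal M$ be the set of possible mean vectors, and define
$$
\sigma_*=\sup\{s\ge0:\ P(s\varepsilon\in\mathcal M)\ge1/2\}.
$$
Noise below the level $\sigma_*$ is likely to look like a regression function in the class.

Suppose first that $\mathcal M\ne\mathbb R^n$. If $\mathcal M$ has an interior point, let $N(y)$ be a multiple of its gauge $\inf\{a>0:y\in a\mathcal M\}$. Otherwise, let $N(y)$ be a multiple of the distance from $y$ to the span of $\mathcal M$. In both cases, choose the multiple so that $N(\varepsilon)$ has median one. Let $q$ be the $\alpha/2$ quantile of $N(\varepsilon)$, and set
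$$
\widehat{CI}=\hat\tau\pm\omega\big(\sqrt2\,z_{\alpha/8}\,N(Y)/q\big).
$$
If $\mathcal M=\mathbb R^n$, then $\sigma_*=\infty$. In that case, let $\widehat{CI}$ be the range of $\tau$, whose length is $\omega(\infty)$.

**Theorem 4.1.** *Suppose that $\Theta=-\Theta$ and $0<\alpha\le0.1$.*

*(i) $\widehat{CI}$ is uniformly valid. Its expected length at any $(\mu,\tau,\sigma)$ is at most $K_\alpha\,\omega(\sigma+\sigma_*)$, where $K_\alpha$ depends only on $\alpha$.*

*(ii) For every uniformly valid interval and every $\sigma>0$, the worst-case expected length over $\Theta$ is at least $\omega(\sigma+\sigma_*)/12$.*

With known variance, the optimal length is of order $\omega(\sigma)$ (Donoho, 1994). For inference, not knowing the variance thus amounts to adding $\sigma_*$ to the noise level. The lower bound hides part of the noise in the mean, a familiar idea in problems with unknown variance (see Baraud, 2004, for confidence balls).

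**Remark 4.1.** Suppose that the class is Lipschitz and two observations on the same side of the cutoff lie at distance $h$. Then $|\mu_i-\mu_j|\le Ch$ on $\mathcal M$, so $\sigma_*\le Ch/(\sqrt2z_{1/4})\le1.05\,Ch$. Hence, $\sigma_*$ is small in typical RD designs. By contrast, let $\mathcal M=[-1,1]^n$ and $\tau=n^{-1}\sum_i\mu_i$. Then $\omega(\delta)=\min\{\delta/\sqrt n,2\}$, and $\sigma_*$ is of order $(\log n)^{-1/2}$. The estimator $\hat\tau$ has root MSE at most $2\sigma/\sqrt n$. Valid intervals have worst-case length of order at least $(n\log n)^{-1/2}$, however small $\sigma$ is.

## 5. An application to binary outcomes

We now consider the model of Ishihara, Sawada, and Yata (2025). The outcomes are independent and lie in $[0,1]$, $f\in\mathcal F_{\rm Lip}(C)$, and $\|X_1\|\le\dots\le\|X_n\|$. The relevant variance is the one near the cutoff, which may be far below the largest variance in the sample. Wider bands adapt to this local variance in any design.

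Let $\bar Y_k=k^{-1}\sum_{i\le k}Y_i$ and $d_k=Ck^{-1}\sum_{i\le k}\|X_i\|$. Start from $Y_1$ and project successively onto
$$
J_k=[\bar Y_k-2d_k,\ \bar Y_k+2d_k],\qquad k=1,2,4,8,\ldots,\quad k\le n .
$$
Call the result $\check p$. For $t\in[0,1]$, define
$$
\rho(t)^2=\min\Big\{1,\ \min_{1\le k\le n}\Big(d_k^2+\frac{t(1-t)}{k}+\frac1{k^2}\Big)\Big\}.
$$

**Theorem 5.1.**

*(i) For every $f\in\mathcal F_{\rm Lip}(C)$, we have $E[(\check p-f(0))^2]\le11\rho(f(0))^2$.*

*(ii) For $t\in[0,1]$, let $\mathcal F_t=\{f\in\mathcal F_{\rm Lip}(C):|f(0)-t|\le\rho(t)\}$. With binary outcomes,*
$$
\frac{\rho(t)^2}{72}\le\inf_T\sup_{f\in\mathcal F_t}E[(T-f(0))^2]\le\sup_{f\in\mathcal F_t}E[(\check p-f(0))^2]\le22\rho(t)^2 .
$$

Up to a constant, $\check p$ therefore matches a researcher who is told the approximate success probability. Patschkowski and Rohde (2016) study the related adaptation of density estimators to small values of the density.

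**Remark 5.1.** Let $X_i=i/n$ and fix $C>0$. Then $\rho(t)^2$ is of order $\{t(1-t)/n\}^{2/3}+n^{-1}$. Consider the minimax linear shrinkage estimator $\frac12+\sum_iw_i(Y_i-\frac12)$, where $w_i\ge0$ and $\sum_iw_i\le1$. Its worst-case MSE is $O(n^{-2/3})$ (Ishihara, Sawada, and Yata, 2025, Theorem 3.1). Evaluating the MSE at $f\equiv1/2$ gives $\|w\|^2\le An^{-2/3}$ for some $A$. By the Cauchy–Schwarz inequality, the first $\lfloor n^{2/3}/(4A)\rfloor$ observations receive total weight at most $1/2$. At $f(x)=\min\{C|x|,1/2\}$, the bias is therefore at least of order $n^{-1/3}$. The MSE is then of order $n^{-2/3}$, whereas that of $\check p$ is $O(n^{-1})$.

## 6. Conclusion

Finite-sample optimal estimation of a linear functional needs only the function class. Not knowing the variance level costs at most a factor of four in MSE, for every convex class and every error distribution with second moments, and this factor is exact. Inference carries a further cost, which depends on how much noise the class can imitate.

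The factor four is a worst case over designs and error distributions. Our estimator does not dominate one that is tuned to the correct variance, and we have not studied its typical loss numerically. The best MSE constant under Gaussian errors remains open, as do sharp constants in Theorems 4.1 and 5.1.

## References

Anderson, T. W. (1955): "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proceedings of the American Mathematical Society*, 6, 170–176.

Armstrong, T. B., and M. Kolesár (2018): "Optimal inference in a class of regression models," *Econometrica*, 86, 655–683.

Bahadur, R. R., and L. J. Savage (1956): "The nonexistence of certain statistical procedures in nonparametric problems," *Annals of Mathematical Statistics*, 27, 1115–1122.

Baraud, Y. (2004): "Confidence balls in Gaussian regression," *Annals of Statistics*, 32, 528–551.

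Bauer, F., and M. Reiß (2008): "Regularization independent of the noise level: an analysis of quasi-optimality," *Inverse Problems*, 24, 055009.

Brown, L. D., and M. G. Low (1996): "A constrained risk inequality with applications to nonparametric functional estimation," *Annals of Statistics*, 24, 2524–2535.

Catoni, O. (2012): "Challenging the empirical mean and empirical variance: a deviation study," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 48, 1148–1185.

Devroye, L., M. Lerasle, G. Lugosi, and R. I. Oliveira (2016): "Sub-Gaussian mean estimators," *Annals of Statistics*, 44, 2695–2725.

Donoho, D. L. (1994): "Statistical estimation and optimal recovery," *Annals of Statistics*, 22, 238–270.

Goldenshluger, A., and A. Nemirovski (1997): "On spatially adaptive estimation of nonparametric regression," *Mathematical Methods of Statistics*, 6, 135–170.

Imbens, G., and S. Wager (2019): "Optimized regression discontinuity designs," *Review of Economics and Statistics*, 101, 264–278.

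Ishihara, T., M. Sawada, and K. Yata (2025): "Optimal estimation for regression discontinuity design with binary outcomes," arXiv:2509.18857.

Jahn, T. (2022): "Noise level free regularisation of general linear inverse problems under unconstrained white noise," arXiv:2207.05997.

Jain, A., A. Orlitsky, and V. Ravindrakumar (2022): "Robust estimation algorithms don't need to know the corruption level," arXiv:2202.05453.

Juditsky, A., and A. Nemirovski (2009): "Nonparametric estimation by convex programming," *Annals of Statistics*, 37, 2278–2300.

Kao, M.-Y., J. H. Reif, and S. R. Tate (1996): "Searching in an unknown environment: an optimal randomized algorithm for the cow-path problem," *Information and Computation*, 131, 63–79.

Latała, R., and K. Oleszkiewicz (1999): "Gaussian measures of dilatations of convex symmetric sets," *Annals of Probability*, 27, 1922–1938.

Lepski, O. V. (1990): "On a problem of adaptive estimation in Gaussian white noise," *Theory of Probability and Its Applications*, 35, 454–466.

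Micchelli, C. A., and T. J. Rivlin (1977): "A survey of optimal recovery," in *Optimal Estimation in Approximation Theory*, Plenum, 1–54.

Neykov, M. (2022): "On the minimax rate of the Gaussian sequence model under bounded convex constraints," arXiv:2201.07329.

Patschkowski, T., and A. Rohde (2016): "Adaptation to lowest density regions with application to support recovery," *Annals of Statistics*, 44, 255–287.

Polyanskiy, Y., and Y. Wu (2019): "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616.

Slepian, D. (1962): "The one-sided barrier problem for Gaussian noise," *Bell System Technical Journal*, 41, 463–501.

## Appendix A. Proofs

**Proof of Lemma 2.1.** We first record a separation argument. Let $G\subset\mathbb R^{n+1}$ be open, convex, and disjoint from $\mathcal D$, and suppose that $(0,t)\in G$ for all large $t$. There is $(w,a)\ne0$ such that
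$$
\sup_{(m,t)\in\mathcal D}(at-w'm)\le\inf_{(m,t)\in G}(at-w'm).
$$
The left side is nonnegative because $0\in\mathcal D$. Letting $t\to\infty$ in $G$ gives $a\ge0$. If $a=0$, then $w'm\le0$ for all $m$ near zero, which forces $w=0$. Hence, we may take $a=1$, so that
$$
2b(w)\le\inf_{(m,t)\in G}(t-w'm).\tag{A.1}
$$

The inequality $\omega(\delta)\le2b(w)+\delta\|w\|$ holds for all $w$ by definition, so $\omega(\delta)$ is finite. Applying (A.1) to $G=\{\|m\|<\delta,\ t>\omega(\delta)\}$ gives a $w$ with $2b(w)\le\omega(\delta)-\delta\|w\|$. This proves (2.2).

Let $S$ be the supremum in (2.1). Using affine estimators, we have $\mathcal R(\sigma)\le b(w)^2+\sigma^2\|w\|^2$ for all $w$.

Next, we show that $S\le\mathcal R(\sigma)$. Take $(\mu_\pm,\tau_\pm)\in\Theta$ with difference $(m,t)$. Write $m=\delta e$ with $\delta\ge0$ and $\|e\|=1$, and put $h^2=\sigma^2+\delta^2/4$ and $\kappa=\delta/(2h)$. Let
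$$
Y=\tfrac12(\mu_++\mu_-)+\zeta he,\qquad \zeta\in\{-1,1\},\qquad E_\pm[\zeta]=\pm\kappa .
$$
Then $E_\pm[Y]=\mu_\pm$ and $\operatorname{Cov}_\pm(Y)=\sigma^2ee'\preceq\sigma^2I_n$. Under equal prior probabilities, the posterior mean of the sign $\pm$ is $\kappa\zeta$. The Bayes risk is therefore $(t^2/4)(1-\kappa^2)=\sigma^2t^2/(4\sigma^2+\delta^2)$. Hence $S\le\mathcal R(\sigma)<\infty$.

Finally, apply (A.1) to $G=\{t>\sqrt S\,\|(2,m/\sigma)\|\}$. We obtain a $w$ such that $\langle(b(w),\sigma w),x\rangle\le\sqrt S\|x\|$ for every $x$ of the form $(2,m/\sigma)$. By homogeneity and continuity, this holds for every $x$ with nonnegative first coordinate. Taking $x=(b(w),\sigma w)$ gives $b(w)^2+\sigma^2\|w\|^2\le S$. ∎

**Proof of Lemma 2.2.** Since $b_v\le b_s$, the vector $w_v$ belongs to the closed convex set $\{w:b(w)\le b_s\}$. The projection of the origin onto this set is $w_s$. Hence $w_s'(w_v-w_s)\ge0$. ∎

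**Proof of Lemma 2.3.** For any $r,v\in\mathcal G_u$, we have
$$
\min\Big\{L_r,\inf_{s<r}U_s\Big\}\le\max\Big\{U_v,\sup_{s<v}L_s\Big\}.
$$
Indeed, if $v<r$, the left side is at most $U_v$. If $v=r$, we use $L_v\le U_v$. If $v>r$, the right side is at least $L_r$. Therefore,
$$
\min\Big\{L_v,\inf_{s<v}U_s\Big\}\le\underline\tau_u\le\overline\tau_u\le\max\Big\{U_v,\sup_{s<v}L_s\Big\},
$$
and (2.3) gives the stated bounds.

Fix $v_0$ with $b_{v_0}<\infty$. Using the grid point in $[v_0,2v_0)$, we see that $\underline\tau_u$ and $\overline\tau_u$ lie within $2b_{v_0}+\sqrt{2v_0}\|\xi\|$ of $\tau$ for all $u$. Thus they are finite and bounded in $u$.

By Lemma 2.2, $\|w_v-w_s\|^2\le\|w_v\|^2-\|w_s\|^2$ for $s<v$. Hence $\|w_v\|$ is nondecreasing, and $v\mapsto w_v$ has at most countably many discontinuities. The infimum and supremum in the definition of the bands are semicontinuous functions of $w_v$. It follows that $\hat\tau_u$ is jointly measurable in $(u,Y)$, and so $\hat\tau$ is finite and measurable. ∎

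**Proof of Theorem 2.1.** Fix $u$ and $r\in\mathcal G_u$ with $b_r<\infty$. Write $e=T_r-\tau=\beta+Z_r$, where $\beta$ is nonrandom and $|\beta|\le b_r$. For $j\ge1$, put
$$
x_j=2^{-j},\qquad a_j=w_{x_jr}-x_jw_r .
$$
Lemma 2.3 gives
$$
|\hat\tau_u-\tau|\le\max\Big\{|e|+b_r,\ \sup_{j\ge1}|Z_{x_jr}|\Big\}.
$$
The square of the first term is at most $2e^2+2b_r^2$. For the other terms, write
$$
Z_{x_jr}=\frac{x_j}{\sqrt2}\,(\sqrt2e)-\frac{x_j}{\sqrt2}\,(\sqrt2\beta)+\sqrt{1-x_j^2}\ \frac{a_j'\xi}{\sqrt{1-x_j^2}} .
$$
The squares of the three leading coefficients sum to one. By the Cauchy–Schwarz inequality,
$$
Z_{x_jr}^2\le2e^2+2\beta^2+\frac{(a_j'\xi)^2}{1-x_j^2}.
$$
Combining the two bounds, we obtain
$$
(\hat\tau_u-\tau)^2\le2e^2+2b_r^2+\sum_{j\ge1}\frac{(a_j'\xi)^2}{1-x_j^2}.
$$
Since $E[e^2]\le b_r^2+w_r'\Sigma w_r$, it follows that
$$
E[(\hat\tau_u-\tau)^2]\le4b_r^2+\operatorname{tr}(A_r\Sigma),\qquad
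A_r=2w_rw_r'+\sum_{j\ge1}\frac{a_ja_j'}{1-x_j^2}.\tag{A.2}
$$
The matrix $A_r$ is defined for all $r>0$, and (A.2) is trivial when $b_r=\infty$.

We next bound its trace. By Lemma 2.2 and $x_j\le1/2$,
$$
\|a_j\|^2\le(1-2x_j)\|w_{x_jr}\|^2+x_j^2\|w_r\|^2\le(1-2x_j)x_jr+x_j^2r=x_j(1-x_j)r .
$$
Therefore,
$$
\frac{\operatorname{tr}A_r}{r}\le2+\sum_{j\ge1}\frac1{2^j+1}\le2+\frac13+\frac15+\frac19+\frac1{17}+\sum_{j\ge5}2^{-j}<2.77 .
$$

Now fix $v>0$, and let $r(u)$ be the point of $\mathcal G_u$ in $[v,2v)$. Then $b_{r(u)}\le b_v$. When $u$ is uniform on $[0,1)$, so is $\log_2(r(u)/v)$. Hence $\int_0^1r(u)\,du=v/\log2$. Set $Q_v=\int_0^1A_{r(u)}\,du$. This matrix is positive semidefinite, and
$$
\operatorname{tr}Q_v\le\frac{2.77}{\log2}\,v<4v .
$$
Jensen's inequality and (A.2) give (2.5).

If $\Sigma\preceq\sigma^2I_n$, the right side of (2.5) is at most $4\inf_v\{b_v^2+\sigma^2v\}$. For any $w$, we have $b_v\le b(w)$ whenever $v>\|w\|^2$. Letting $v\downarrow\|w\|^2$ and using (2.1) proves (2.6). ∎

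**Proof of Theorem 2.2.** (i) If $b(w)=0$, then $\mathcal R(\sigma)\le\sigma^2\|w\|^2\to0$ as $\sigma\to0$. The noiseless observation $Y=\mu$ is allowed at every $\sigma$. Hence,
$$
T(\mu)=\tau\quad\text{for all }(\mu,\tau)\in\Theta.\tag{A.3}
$$
Take $(\mu,\tau)$ and $(\mu+m,\tau+t)$ in $\Theta$. If $m=0$, then $t=0$. Otherwise, let $\xi=m$ with probability $\sigma^2/(\sigma^2+\|m\|^2)$, and let $\xi=-\sigma^2m/\|m\|^2$ with the remaining probability. This error has mean zero and covariance $\sigma^2mm'/\|m\|^2\preceq\sigma^2I_n$. By (A.3), the MSE at $(\mu,\tau)$ is at least $\sigma^2t^2/(\sigma^2+\|m\|^2)$. By (2.1), the supremum of this quantity over $\mathcal D$ is $4\mathcal R(\sigma/2)$, which equals the stated minimum.

(ii) Take $0<C\le1/4$, $X_1=0$, and $X_2=\dots=X_{k+1}=1$. Suppose that $T$ has the stated guarantee. Since $Y_1$ is unbiased, (A.3) holds as before.

Let $f(0)=1/2$ and $f(1)=1/2+C$. Let $Y_2,\dots,Y_{k+1}$ equal $1/2+C$ surely. Let $Y_1=1/2+2C$ with probability $1/(1+4C)$, and $Y_1=0$ otherwise. These outcomes are independent, lie in $[0,1]$, and have the correct means. Their variances are at most $\sigma^2=C$.

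When $Y_1=1/2+2C$, the data equal the mean vector of a function in the class whose value at zero is $1/2+2C$. By (A.3), the MSE is at least $4C^2/(1+4C)$. On the other hand, the average of $Y_2,\dots,Y_{k+1}$ shows that $\mathcal R(\sqrt C)\le C^2+C/k$. Thus,
$$
K\ge\frac{4}{(1+4C)\{1+1/(kC)\}} .
$$
The right side exceeds any given $K<4$ when $C$ is small and $kC$ is large. ∎

**Proof of Theorem 3.1.** Fix $v$ with $b_v<\infty$. Apply Lemma 2.3 at the grid point $r\in[v,2v)$. By (2.3), $U_r-\tau\le Z_r+2b_v$. Integrating over $u$, we obtain
$$
\hat\tau-\tau\le2b_v+\sup_{0<s\le2v}Z_s .
$$

Slepian's (1962) inequality concerns two centered Gaussian vectors with equal variances. If every covariance of the first is at least the corresponding covariance of the second, then the maximum of the first is stochastically smaller. Let $W$ be a standard Brownian motion. By Lemma 2.2, the inequality applies to $Z_s$ and $\sigma W(\|w_s\|^2)$ on any finite set of indices. Passing to a countable dense subset of $\{w_s:s\le2v\}$ and using the reflection principle, we obtain
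$$
P\big(\hat\tau-\tau>2b_v+\sigma z\sqrt{2v}\big)\le P\Big(\sup_{0\le a\le2v}W(a)>z\sqrt{2v}\Big)=2\bar\Phi(z).
$$
By (2.2), the infimum of these thresholds over $v$ is $\omega(\sqrt2\sigma z)$. Taking a sequence of thresholds that decreases to the infimum bounds the upper tail. The lower tail is symmetric, which proves (3.1).

Suppose that some estimator satisfies $P(|T-\tau|>c)\le\alpha$ throughout $\Theta$. Any two points of $\Theta$ whose targets differ by more than $2c$ can then be tested with both error probabilities at most $\alpha$. By the Neyman–Pearson lemma, their means are at distance at least $2\sigma z_\alpha$. Continuity of $\omega$ gives $2\chi(\sigma,\alpha)\ge\omega(2\sigma z_\alpha)$.

The ratio $\bar\Phi(\sqrt2z)/\bar\Phi(z)$ decreases on $z\ge0$, because the normal hazard rate is increasing. At $z=z_{0.05}$, it is less than $0.011/0.05<1/4$. Hence $4\bar\Phi(\sqrt2z_\alpha)\le\alpha$ for $\alpha\le0.05$, and (3.1) with $z=\sqrt2z_\alpha$ gives (3.2).

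For the last claim, suppose that $T$ satisfies (3.2) with a constant $0<K<2$. In this model, $\chi(\sigma,\alpha)\le\min\{1,\sigma z_{\alpha/2}\}$. Taking $\tau=1$, $\alpha=0.05$, and $\sigma$ small shows that $\{T>K-1\}$ has positive probability. Nondegenerate normal laws are equivalent, so this event has some probability $\pi>0$ at $\tau=-1$ and $\sigma=1$. On it, $|T-\tau|>K\ge K\chi(1,\alpha)$. This is a contradiction for $\alpha<\min\{\pi,0.05\}$. ∎

**Proof of Theorem 4.1.** Suppose that $\mathcal M\ne\mathbb R^n$. Then $N$ is a nonzero seminorm. The distribution function of $N(\varepsilon)$ is therefore continuous, and it is strictly increasing on $[0,\infty)$. If $\mathcal M$ has an interior point, then $0<\sigma_*<\infty$ and $N$ is $\sigma_*$ times the gauge, so $\{N<\sigma_*\}\subset\mathcal M$. Otherwise, $\sigma_*=0$ and $N$ vanishes on $\mathcal M$. In both cases, $N\le\sigma_*$ on $\mathcal M$.

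We use two facts about a closed symmetric convex set $A$.

- Anderson (1955): $P(x+\varepsilon\in A)\le P(\varepsilon\in A)$ for every $x$.
- Latała and Oleszkiewicz (1999): if $P(\varepsilon\in A)=P(|\varepsilon_1|\le p)$, then $P(\varepsilon\in aA)$ is at most $P(|\varepsilon_1|\le ap)$ for $0<a\le1$, and at least this number for $a\ge1$.

The second fact, with $A=\{N\le1\}$ and $p=z_{1/4}=0.674\ldots$, gives
$$
q\ge\frac\alpha2,\qquad E[N(\varepsilon)]\le1+\frac{E|\varepsilon_1|}{p}<3,\qquad P(N(\varepsilon)\ge2)\le2\bar\Phi(2p)<0.18 .\tag{A.4}
$$

(i) The case $\mathcal M=\mathbb R^n$ is immediate. Otherwise, Anderson's inequality gives $P(N(Y)/q<\sigma)\le\alpha/2$. Together with (3.1) at $z=z_{\alpha/8}$, this proves validity. Moreover, $E[N(Y)]\le\sigma_*+3\sigma$. By Jensen's inequality and (A.4), the expected length is at most
$$
2\omega\Big(\frac{6\sqrt2\,z_{\alpha/8}}{\alpha}(\sigma+\sigma_*)\Big)\le\frac{17z_{\alpha/8}}{\alpha}\,\omega(\sigma+\sigma_*).
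$$

(ii) Fix a finite $s\in[0,\sigma_*/2]$, put $\nu^2=\sigma^2+s^2$, and take $\ell<\omega(\nu)$. Since $\mathcal D=2\Theta$, there are points $\pm(\mu_1,\tau_1)\in\Theta$ with $\|\mu_1\|\le\nu/2$ and $2\tau_1>\ell$. At noise level $\nu$, the total variation distance between the laws with means $0$ and $\pm\mu_1$ is at most $1-2\bar\Phi(1/4)<0.2$. Hence, when $Y=\nu\varepsilon$, a valid interval contains both $\tau_1$ and $-\tau_1$ with probability at least $1-2(\alpha+0.2)\ge0.4$.

Now $\nu\varepsilon$ has the law of $s\tilde\varepsilon+\sigma\varepsilon$, where $\tilde\varepsilon$ is an independent copy of $\varepsilon$. We have $P(s\tilde\varepsilon\notin\mathcal M)\le0.18$. This follows from (A.4) if $0<\sigma_*<\infty$, and it is trivial otherwise. Conditioning on $\tilde\varepsilon$, we find a mean $\mu\in\mathcal M$ at which, with noise level $\sigma$, the length exceeds $\ell$ with probability at least $0.2$.

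Since $\sigma+2s\le\sqrt5\,\nu$, the worst-case expected length is at least
$$
\frac{\omega(\nu)}5\ge\frac{\omega(\sigma+2s)}{5\sqrt5}\ge\frac{\omega(\sigma+2s)}{12}.
$$
Taking the supremum over $s$ completes the proof. ∎

**Proof of Theorem 5.1.** (i) Write $p_0=f(0)$, $\nu=p_0(1-p_0)$, and $S_k=\bar Y_k-E[\bar Y_k]$. Then $|E[\bar Y_k]-p_0|\le d_k$.

The projection of a point onto an interval lies between that point and any point of the interval. Hence $\check p\in[0,1]$. For the same reason, for each power of two $k\le n$,
$$
|\check p-p_0|\le\max\Big\{|\bar Y_k-p_0|+2d_k,\ \max_{l=2k,4k,\ldots\le n}(|S_l|-d_l)_+\Big\}.\tag{A.5}
$$

We have $\operatorname{Var}(Y_i)\le f(X_i)(1-f(X_i))\le\nu+C\|X_i\|$. Thus $V_l=E[S_l^2]\le(\nu+d_l)/l$. By independence and boundedness, $E[S_l^4]\le3V_l^2+V_l/l^2$. We claim that
$$
E[(|S_l|-d_l)_+^2]\le\frac{2\nu}l+\frac1{l^2}.\tag{A.6}
$$
If $d_l\le\nu+1/l$, this follows from the bound on $V_l$. Otherwise, $V_l\le2d_l/l$ and $d_l>1/l$. Using $(|x|-d)_+\le x^2/(4d)$, the left side of (A.6) is then at most
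$$
\frac{E[S_l^4]}{16d_l^2}\le\frac3{4l^2}+\frac1{8d_ll^3}\le\frac1{l^2}.
$$

For the first term in (A.5),
$$
E[(|\bar Y_k-p_0|+2d_k)^2]\le3E[(\bar Y_k-p_0)^2]+6d_k^2\le9d_k^2+\frac{3(\nu+d_k)}k\le11d_k^2+\frac{3\nu}k+\frac9{8k^2}.
$$
Adding (A.6) over $l=2k,4k,\dots$ gives
$$
E[(\check p-p_0)^2]\le11d_k^2+\frac{5\nu}k+\frac{3}{2k^2}.
$$
For an arbitrary $k\le n$, apply this bound at the power of two in $(k/2,k]$. Since $d_k$ is nondecreasing, the MSE is at most $11(d_k^2+\nu/k+1/k^2)$. It is also at most one, which proves (i).

(ii) Suppose that $\rho(t)<1$, and let $k$ attain the minimum in its definition. Then $1/k\le\rho(t)$. For $f\in\mathcal F_t$, we obtain $\rho(p_0)^2\le\rho(t)^2+|p_0-t|/k\le2\rho(t)^2$. The bound $\rho(p_0)^2\le2\rho(t)^2$ is trivial if $\rho(t)=1$. The upper bound now follows from (i).

For the lower bound, assume by symmetry that $t\le1/2$, and put $\Delta=\rho(t)/3>0$. The functions $f_0\equiv t$ and $f_1(x)=t+(\Delta-C\|x\|)_+$ belong to $\mathcal F_t$. Let $k$ be the number of observations with $C\|X_i\|<\Delta$. We show that the two laws of $Y$ are within total variation distance $1/2$.

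This is clear if $k=0$. Otherwise $d_k<\Delta$, and so $8\Delta^2\le t(1-t)/k+1/k^2$. Hence $k\Delta\le1/2$ or $k\Delta^2\le t(1-t)/4$. In the first case, the distance is at most $k\Delta\le1/2$. In the second case, the chi-squared divergence is at most
$$
\Big(1+\frac{\Delta^2}{t(1-t)}\Big)^k-1\le e^{1/4}-1<1,
$$
and the distance is at most half its square root.

Finally, $(T-t)^2+(T-t-\Delta)^2\ge\Delta^2/2$ for every value of $T$. Integrating against the minimum of the two laws shows that the two risks sum to at least $\Delta^2/4$. The larger one is therefore at least $\Delta^2/8=\rho(t)^2/72$. ∎
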